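# A Strassen Theorem for Locally Elliptic Diffusions in Every Dimension and the Feasibility of Model Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ and $\nu$ be probability measures with finite first moments on an open convex set $U\subseteq\mathbb R^d$. We ask when they are the initial and terminal laws of a continuous martingale in $U$ whose covariance is bounded and uniformly positive definite on compact subsets of $U$, up to the maturity. We prove that this holds if and only if $(\mu,\nu)$ is irreducible and $\nu$ is locally doubling. The martingale can then be chosen as a diffusion whose coefficient is smooth before the maturity. The coefficient can be chosen continuous at the maturity if and only if, in addition, $\nu$ is asymptotically flat. We then consider several maturities, a deterministic initial state and irreducible consecutive marginals. Local doubling is necessary and sufficient for matching the marginals on each compact set by a model whose log-price covariance is globally bounded and uniformly elliptic. For quotes in compact price ranges, this decides when optimal transport calibration within a volatility band is feasible uniformly in the number of quotes.

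## Introduction

Much of the theory of model calibration assumes that the volatility lies between two positive constants [AFHS97, Cré03]. Chassagneux, Crépey, Loeper and Ruelland [CCLR26] study the semimartingale optimal transport problem

$$\mathcal V(\pi)=\inf\ \mathbb E\int_0^TF(t,Y_t,\alpha_t,\beta_t)\,dt,$$

where the infimum runs over the models reproducing a finite vector $\pi$ of option prices; see also [TT13, HT19, GLW22]. For bounded, uniformly elliptic characteristics, and under further hypotheses on $F$, they prove well-posedness in the interior of the admissible set $\mathfrak P=\{\mathcal V<\infty\}$. This set is known only as the domain of a convex conjugate, and each new quote adds a constraint. Their result thus leads to a prior question: which markets are compatible with a non-degenerate bounded covariance, however many options are quoted?

Without restrictions on the covariance, the answer is Strassen's theorem [Str65]: the marginals must increase in convex order. We give the answer for martingales whose covariance is locally bounded above and below, in every dimension and for every initial law with finite first moment. Two conditions are necessary and sufficient (Theorem 1.1). The pair $(\mu,\nu)$ must be irreducible, and the terminal law must satisfy

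$$\nu(B(x,2r))\le D\,\nu(B(x,r))$$

for small $r$, locally uniformly in $x$. No density is required. Whenever a path-dependent model exists, there is also a diffusion model whose coefficient is smooth before the maturity. For coefficients that are continuous up to the maturity, doubling is replaced by the condition that small neighbouring balls have asymptotically equal masses (Theorem 1.2).

We then turn to the global bounds and partial marginal constraints of [CCLR26]. For irreducible consecutive marginals and a deterministic initial state, local doubling holds exactly when, for each compact set of asset prices, a single volatility band accommodates all payoffs localized in that set (Theorem 1.3). If doubling fails, then for each band two such payoffs already make calibration infeasible (Corollary 4.1). We do not characterize the marginals that can be matched on the whole state space under global bounds, which also constrain the tails.

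Kellerer [Kel72] and Dupire [Dup94] treat flows of marginals on the line. In higher dimension, the closest existence result that we know is due to Pammer, Robinson and Schachermayer [PRS22]. They obtain a locally elliptic diffusion for a continuum of marginals, after convolving these marginals with Gaussians. Bass martingales [BBST23] and Föllmer martingales [BBBL26] match two marginals exactly, without general bounds on the covariance at maturity. Upper bounds alone are studied in [AHS15] on the line, and in [Erc26, Section 15] under a curvature condition on the target.

The necessity of doubling is essentially the theorem of Safonov and Yuan [SY99] on caloric measures. We include a short proof, in the spirit of theirs, that covers path-dependent characteristics and arbitrary initial laws. Our main contribution is the converse. Fabes and Kenig [FK81] showed that transition probabilities can be singular even for continuous coefficients, and Theorems 1.1 and 1.2 describe all the laws that occur. There is an analogy with the use of the Beurling–Ahlfors extension for planar elliptic measures in [CFK81].

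Our construction is Eulerian. Near the maturity it uses Eldan's stochastic localization [Eld13], whose relation to Föllmer martingales is explained in [BBBL26]. Doubling makes this flow elliptic, and we run it with a space-dependent clock so that it starts above $\mu$ in convex order. We then connect $\mu$ to this starting law by showing that strict convex order between smooth densities is realized by a smooth positive definite flux.

Section 1 states the results. Section 2 proves necessity and Section 3 constructs the diffusion. Section 4 treats calibration within a band. Appendix A contains the convex-analytic lemmas.

## 1. The calibration problem and the main results

### 1.1. Notation and probabilistic framework

Fix $T>0$ and a nonempty open convex set $U\subseteq\mathbb R^d$. Let $\mathcal P_1(U)$ be the set of probability measures on $U$ with finite first moment. Balls are open. We write $\mu(f)=\int f\,d\mu$, $A:B=\operatorname{Tr}(A^\top B)$ and $\operatorname{div}^2\Sigma=\sum_{i,k}\partial_{ik}\Sigma_{ik}$, and we identify measures with their densities. Let $\mathcal C$ be the set of smooth convex functions on $\mathbb R^d$ with bounded first and second derivatives.

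A *model* is a continuous martingale $(X_t)_{t\le T}$ with values in $U$, on any filtered probability space, such that $d\langle X\rangle_t=\beta_t\,dt$. It *joins* $\mu$ to $\nu$ if $X_0\sim\mu$ and $X_T\sim\nu$. It is *locally elliptic* if, for each compact $L\subset U$, there is a constant $\kappa_L$ with

$$\kappa_L^{-1}I\preceq\beta_t\preceq\kappa_LI\quad\text{on }\{X_t\in L\},\qquad dt\otimes\mathbb P\text{-a.e.}$$

It is a *smooth diffusion* if $dX_t=\beta(t,X_t)^{1/2}dW_t$, with $\beta$ smooth and positive definite on $[0,T)\times U$. Pathwise uniqueness holds for such an equation.

We use three standard tools.

- *Strassen's theorem* [Str65]. If two finite positive measures with finite first moments satisfy $\mu(f)\le\nu(f)$ for all $f\in\mathcal C$, they admit a martingale coupling $\Pi(dx,dy)=\mu(dx)\Pi_x(dy)$.
- *The superposition principle* [Tre16, Theorem 2.5]. A narrowly continuous probability solution of a Fokker–Planck equation on $\mathbb R^d$ with bounded Borel coefficients is the marginal flow of a solution of the associated martingale problem.
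- *Linear parabolic theory with smooth coefficients* [Fri64]: local regularity estimates, the strong maximum principle and the classical solvability of the Dirichlet problem.

### 1.2. Conditions on the marginals

**Definition 1.1.** Let $\mu,\nu\in\mathcal P_1(U)$. The pair is *irreducible* if, for every Borel set $E$ with $\mu(E)>0$ and every ball $B\subset U$, some martingale coupling of $\mu$ and $\nu$ charges $E\times B$. We write $\mu\prec\nu$ if there is a continuous function $c:U\to(0,\infty)$ such that

$$\nu(f)-\mu(f)\ge\int_Uc\,\Delta f\qquad\text{for all }f\in\mathcal C.\tag{1.1}$$

The first notion is that of [BBST23, Definition 1.2], with balls as target sets.

**Definition 1.2.** Let $\nu\in\mathcal P_1(U)$ charge every ball in $U$. It is *locally doubling* if, for each compact $L\subset U$, there are $D,r_0>0$ such that

$$\nu(B(x,2r))\le D\,\nu(B(x,r)),\qquad x\in L,\ r\le r_0.$$

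It is *asymptotically flat* if $\nu(B(y,r))/\nu(B(x,r))\to1$ as $r\to0$, uniformly for $x$ in compact subsets of $U$ and $|y-x|\le r$.

Let $\nu$ be locally doubling. Iterating the inequality, and using $\inf_{x\in L}\nu(B(x,r_0))>0$ for large radii, gives constants $C,N'$ with

$$\nu(B(x,kr))\le Ck^{N'}\nu(B(x,r)),\qquad x\in L,\ r\le r_0,\ k\ge1.\tag{1.2}$$

For $x_n\to x\in U$ and $r_n\to0$, the measures

$$\nu_n=\nu(x_n+r_n\,\cdot\,)/\nu(B(x_n,r_n))$$

therefore have nonzero vague limit points, which we call *blow-ups*.

A measure is asymptotically flat if and only if it is locally doubling and all its blow-ups are multiples of Lebesgue measure. Indeed, flatness gives doubling by covering $B(x,2r)$ with boundedly many balls of radius $r$. It also makes $\nu_\infty*\mathbf 1_{B(0,s)}$ almost everywhere constant for every blow-up $\nu_\infty$ and every $s>0$, so $\nu_\infty$ is translation invariant. The converse follows by extracting subsequences.

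### 1.3. Main results

**Theorem 1.1 (Locally elliptic models).** *For $\mu,\nu\in\mathcal P_1(U)$, the following are equivalent.*

- (a) *A locally elliptic model joins $\mu$ to $\nu$.*
- (b) *The pair $(\mu,\nu)$ is irreducible and $\nu$ is locally doubling.*
- (c) *$\mu\prec\nu$ and $\nu$ is locally doubling.*
- (d) *A locally elliptic smooth diffusion joins $\mu$ to $\nu$.*

**Theorem 1.2 (Continuous coefficients).** *Let $\mu,\nu\in\mathcal P_1(U)$. They are joined by a model with $\beta_t=\beta(t,X_t)$, where $\beta$ is continuous and positive definite on $[0,T]\times U$, if and only if $(\mu,\nu)$ is irreducible and $\nu$ is asymptotically flat. The model can then be chosen as a smooth diffusion.*

For global bounds, take either $U=\mathbb R^d$ and $\mathsf A(x)=I$, or $U=(0,\infty)^d$ and $\mathsf A(x)=\operatorname{diag}(x_1^2,\dots,x_d^2)$. A model has *band* $\kappa$ if

$$\kappa^{-1}\mathsf A(X_t)\preceq\beta_t\preceq\kappa\,\mathsf A(X_t).$$

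A continuous payoff $G:U\to\mathbb R$ is *localized in* a compact set $L\subset U$ if its distributional Hessian is supported in $L$. This includes all continuous payoffs supported in $L$ and, for $d=1$, puts and calls with strikes in $L$. Given $0=\tau_0<\dots<\tau_P=T$ and marginals $\mu_0=\delta_{x_0},\mu_1,\dots,\mu_P$, a model started at $x_0$ *matches* $G$ if $\mathbb E\,G(X_{\tau_p})=\mu_p(G)$ for every $p$.

**Theorem 1.3 (Calibration within a band).** *Let $\mu_0=\delta_{x_0},\mu_1,\dots,\mu_P\in\mathcal P_1(U)$, with each pair $(\mu_{p-1},\mu_p)$ irreducible. The following are equivalent.*

- (a) *The measures $\mu_1,\dots,\mu_P$ are locally doubling.*
- (b) *For each compact $L\subset U$, some model with a band matches all payoffs localized in $L$.*
- (c) *For each compact $L\subset U$, there is $\kappa$ such that any two continuous payoffs supported in $L$ are matched by a model with band $\kappa$.*

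*In (b), one can take $\beta_t=\beta(t,X_t)$, with $\beta(t,x)=\mathsf A(x)$ for $x$ outside a compact subset of $U$.*

**Remark 1.1 (Examples).** Densities that are locally bounded above and below are locally doubling. A smooth density behaving like $e^{-1/|x-z|}$ near a point $z\in U$ is not. For $d=1$, the relation $\mu\prec\nu$ means that the means agree and that all calendar spreads with strikes in $U$ are positive. Doubling then compares the prices of butterflies of widths $2r$ and $r$.

## 2. Necessary conditions

In this section, $X$ is a locally elliptic model joining $\mu$ to $\nu$. After a linear change of time, $T=1$.

### 2.1. Lower bounds and irreducibility

**Lemma 2.1.** *Let $L\subset U$ be compact and convex, and set $\kappa=\kappa_L$.*

(i) *Let $M\ge1$, $0\le t<t+h\le1$, $\sqrt h/M\le b\le M\sqrt h$ and $B(z,b)\subset L$. On the event $\{|X_t-z|\le M\sqrt h,\ B(X_t,b)\subset L\}$,*
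$$\mathbb P(X_{t+h}\in B(z,b)\mid\mathcal F_t)\ge c(d,\kappa,M)>0.$$

(ii) *There are $N,c>0$, depending only on $d$ and $\kappa$, with the following property. If $r\le\sqrt h\le1$ and $B(z,2\sqrt h)\subset L$, then on the event $\{|X_{1-h}-z|\le\sqrt h/2\}$,*
$$\mathbb P(X_1\in B(z,r)\mid\mathcal F_{1-h})\ge c\,(r/\sqrt h)^N.$$

*Proof.* We use the standard barriers of Krylov–Safonov theory. For (i), let $\gamma$ be the affine path from $X_t$ to $z$ on $[t,t+h]$. Put $w=1-|y-\gamma(s)|^2/b^2$ and $v(s,y)=e^{K(s-t)/b^2}w_+^3$. Where $w>0$, the quantity $\partial_sv+\frac12\beta_s:\nabla^2v$ is at least a positive multiple of

$$Kw^2-(6M^2+3d\kappa)w+12\kappa^{-1}(1-w).$$

This is nonnegative on $[0,1]$ for large $K$. Thus $v(s,X_s)$ is a bounded submartingale, and the probability is at least $e^{-KM^2}$.

For (ii), put $\ell=r^2+1-s$, $w=1-|y-z|^2/\ell$ and $v=\ell^{-N/2}w_+^3$. The corresponding expression is

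$$\tfrac N2w^2-3(1+d\kappa)w+12\kappa^{-1}(1-w),$$

which is nonnegative for large $N$. The claim follows from $v(1,\cdot)\le r^{-N}\mathbf 1_{B(z,r)}$ and $v(1-h,X_{1-h})\ge(3/4)^3(2h)^{-N/2}$. ∎

By (i), $\mathbb P(X_1\in B\mid\mathcal F_0)>0$ almost surely for each ball $B\subset U$. Hence $(\mu,\nu)$ is irreducible.

### 2.2. Doubling and asymptotic flatness

**Proposition 2.2.** *The measure $\nu$ is locally doubling. The constants $D,r_0$ depend on the model only through $\mu$ and the numbers $\kappa_L$.*

*Proof.* We select a scale at which the paths ending near $z$ are mostly near $z$ one diffusive time earlier, and then apply Lemma 2.1.

Let $L_0\subset U$ be compact and convex. Choose $R\le1$ with $L=L_0+\overline B(0,3R)\subset U$. For $z\in L_0$, set

$$\mathsf d(y)=\min(|y-z|,R),\qquad\Phi(s)=\mathbb P(\mathsf d(X_1)<s),$$

so that $\Phi(s)=\nu(B(z,s))$ for $s\le R$. All constants below are uniform in $z$.

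Apply Lemma 2.1(i) on $[0,1-R^2/2]$, with a compact convex set whose interior is charged by $\mu$ and contains $L$. Then apply Lemma 2.1(ii) with $L$. This gives

$$\Phi(r)\ge cr^N,\qquad r\le R.\tag{2.1}$$

Next let $r\le\varrho$ and $(M+2)\varrho\le R$. Applying the two parts of the lemma on the two halves of $[1-\varrho^2,1]$ gives

$$\Phi(r/2)\ge c_M(r/\varrho)^N\,\mathbb P\big(\mathsf d(X_{1-\varrho^2})<M\varrho\big).\tag{2.2}$$

The exponent $N$ does not depend on $M$.

For $\varrho\le R$, mollify $\mathsf d$ at scale $\varrho$. The result is within $\varrho$ of $\mathsf d$. Its first and second derivatives are supported in $L$ and bounded by $1$ and $C/\varrho$. Itô's formula and the exponential martingale inequality yield

$$\mathbb P\big(|\mathsf d(X_1)-\mathsf d(X_{1-\varrho^2})|\ge k\varrho\mid\mathcal F_{1-\varrho^2}\big)\le Ce^{-ck^2}.$$

Consequently there is $k_0$ such that, for all $s>0$,

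$$\mathbb P(\mathsf d(X_{1-\varrho^2})<s)\le2\Phi(s+k_0\varrho).\tag{2.3}$$

Decomposing according to the integer part of $\mathsf d(X_{1-\varrho^2})/\varrho$, we obtain, for integers $M>m\ge1$,

$$\mathbb P\big(\mathsf d(X_1)<m\varrho,\ \mathsf d(X_{1-\varrho^2})\ge M\varrho\big)\le C\sum_{k\ge M}e^{-c(k-m)^2}\Phi\big((k+1+k_0)\varrho\big).\tag{2.4}$$

Given a small $r$, choose $\varrho\ge r$ with

$$\Phi(\varrho)\varrho^{-N-1}\ge\tfrac12\sup_{s\ge r}\Phi(s)s^{-N-1}.$$

By (2.1), $\varrho^{N+1}\le Cr$, so $\varrho$ tends to zero with $r$. Moreover, $\Phi(k\varrho)\le2k^{N+1}\Phi(\varrho)$ for $k\ge1$. We can therefore fix $M$, independently of $r$ and $z$, so that the right-hand side of (2.4) with $m=1$ is at most $\Phi(\varrho)/2$. For small $r$, (2.2) now gives

$$\Phi(r/2)\ge\tfrac12c_M(r/\varrho)^N\Phi(\varrho)\ge\tfrac14c_M\Phi(r).\qquad∎$$

**Proposition 2.3.** *If $\beta_t=\beta(t,X_t)$ with $\beta$ continuous and positive definite on $[0,1]\times U$, then $\nu$ is asymptotically flat.*

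*Proof.* Let $\nu_\infty=\lim\nu_n$ be a blow-up along $x_n\to x$ and $r_n\to0$. Put $A=\beta(1,x)$ and fix $s\ge1$. Let $\lambda_n$ be the law of $(X_{1-sr_n^2}-x_n)/r_n$, divided by $\nu(B(x_n,r_n))$. We use the preceding estimates with $z=x_n$ and $\varrho=\sqrt s\,r_n$. By (2.3) and (1.2), a subsequence of $(\lambda_n)$ converges vaguely to a measure $\lambda$ of polynomial growth.

Let $\varphi\in C_c(\mathbb R^d)$. By (2.4) and (1.2), the contribution of the event $\{\mathsf d(X_{1-\varrho^2})\ge M\varrho\}$ to $\nu_n(\varphi)$ tends to zero as $M\to\infty$, uniformly for large $n$.

On the complementary event, the conditional law of $(X_1-X_{1-\varrho^2})/r_n$ converges uniformly to $\mathcal N(0,sA)$. To see this, write $dX=\beta^{1/2}dW$ and stop on leaving $B(x,\varepsilon)$. The conditional probability of stopping tends to zero. The stopped integral $r_n^{-1}\int(\beta^{1/2}-A^{1/2})\,dW$ has conditional second moment at most $s\sup\|\beta^{1/2}-A^{1/2}\|^2$, where the supremum is over $[1-\varrho^2,1]\times B(x,\varepsilon)$. This is arbitrarily small for small $\varepsilon$ and large $n$.

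Hence $\nu_\infty=\lambda*\mathcal N(0,sA)$. Its density $q$ is smooth and positive, and satisfies $\nabla^2\log q\succeq-(sA)^{-1}$. As $s$ is arbitrary, $\log q$ is convex. Since $\nu_\infty$ has polynomial growth, $q$ is constant. ∎

## 3. Construction of the diffusion

We prove a slightly more flexible statement than Theorem 1.1 requires. The function $\zeta_0$ below is used only in Section 4.

**Proposition 3.1.** *Let $\mu\prec\nu$, let $\nu$ be locally doubling, and let $\zeta_0\in C_c^\infty(U)$. A locally elliptic smooth diffusion joins $\mu$ to a measure*

$$\hat\nu=\nu-\tfrac12\operatorname{div}^2\hat S,$$

*where $\hat S$ is an integrable positive semidefinite field vanishing on $\{\zeta_0=0\}$. Its coefficient extends smoothly to $[0,T]\times\{\zeta_0\ne0\}$. If $\zeta_0=0$ and $\nu$ is asymptotically flat, the coefficient has a continuous positive definite extension to $[0,T]\times U$.*

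We take $T=3$ and construct a density $\rho$ and a flux $\Sigma$ satisfying

$$\partial_t\rho=\tfrac12\operatorname{div}^2\Sigma\tag{3.1}$$

on $[2,3]$, on $[0,1]$ and finally on $[1,2]$. The coefficient will be $\beta=\Sigma/\rho$.

Fix $c$ as in (1.1), and the Lyapunov function $V$ associated with $\nu$ by Lemma A.3. Fix balls $(B_j)_{j\ge1}$ covering $U$ such that the closures of the concentric balls $3B_j$ form a locally finite family in $U$. Let $\chi_j\in C_c^\infty(B_j)$ be a partition of unity. Constants $C_j$ may depend on $j$.

A statement holds for *small* $s\in C^\infty(U)$ if there are $\varepsilon_j>0$ such that it holds whenever $\|s\|_{C^2(3B_j)}\le\varepsilon_j$ for all $j$. Strictly positive small functions exist, of the form $\sum_j\delta_j\chi_j$.

Let $\eta_r$ be a radial mollifier supported in $B(0,r)$, and let $E_r$ be the compactly supported radial solution of $\Delta E_r=\delta_0-\eta_r$. It is supported in $\overline B(0,r)$, and by scaling

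$$\|E_r\|_{L^1}\le Cr^2,\qquad\|\nabla E_r\|_{L^1}\le Cr.\tag{3.2}$$

### 3.1. Stochastic localization of a doubling measure

Let $\gamma_u$ be the density of $\mathcal N(0,uI)$. Define

$$p_u=\nu*\gamma_u,\qquad m_u(y)=\frac1{p_u(y)}\int z\,\gamma_u(y-z)\,\nu(dz),\qquad\Gamma_u=\nabla m_u.$$

The matrix $u\Gamma_u(y)$ is the covariance of the posterior law $\gamma_u(y-z)\nu(dz)/p_u(y)$, so it is positive definite. Moreover $m_u=\nabla\phi_u$, where

$$\phi_u(y)=u\log\int e^{(y\cdot z-|z|^2/2)/u}\,\nu(dz).$$

The map $m_u$ takes values in $U$. For $x\in U$, the function $\phi_u(y)-x\cdot y$ is coercive because $\nu$ charges every ball near $x$. Hence $m_u$ is a diffeomorphism from $\mathbb R^d$ onto $U$. Define smooth functions of $(u,x)\in(0,\infty)\times U$ by

$$q_u\circ m_u=p_u/\det\Gamma_u,\qquad a_u\circ m_u=\Gamma_u^2,\qquad\Xi_u=a_uq_u.$$

Thus $q_u$ is the density of the image of $p_u$ under $m_u$.

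**Lemma 3.2.** *We have $\partial_uq_u=-\frac12\operatorname{div}^2\Xi_u$, and $q_u\to\nu$ narrowly as $u\to0$. For each compact $L\subset U$, there is $C_L$ such that, on $(0,1]\times L$,*

$$C_L^{-1}I\preceq a_u\preceq C_LI,\qquad\sqrt u\,|\nabla\Xi_u|+u\,|\partial_u\Xi_u|\le C_L\,q_u.\tag{3.3}$$

*If $\nu$ is asymptotically flat, then $a_u\to I$ locally uniformly as $u\to0$.*

*Proof.* Both $p_u$ and $m_up_u$ solve the heat equation, so $\partial_um=\frac12\Delta m+\Gamma\nabla\log p$. For $f\in C_c^\infty(U)$, integration by parts gives

$$\frac d{du}\int f(m)\,p=\frac12\int\big(\nabla f(m)\cdot\Delta m-\Delta(f\circ m)\big)p=-\frac12\int\nabla^2f(m):\Gamma^2\,p.$$

This is the stated equation. Let $Z\sim\nu$, and let $Y-Z\sim\gamma_u$ be independent of $Z$. Then $m_u(Y)=\mathbb E[Z\mid Y]$ has law $q_u$, and $\mathbb E|Z-m_u(Y)|^2\le\mathbb E|Z-Y|^2=d\,u$. This proves the convergence.

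By compactness, it suffices to prove (3.3) for small $u$. Let $y$ range over a compact neighbourhood of $L$ in $U$. Put $\xi=(z-y)/\sqrt u$, and let $\langle\cdot\rangle$ denote the posterior expectation. Then $m_u=y+\sqrt u\langle\xi\rangle$ and $\Gamma_u=\operatorname{Cov}(\xi)$.

By (1.2), the integral $\int e^{-|\xi|^2/2}d\nu$ is comparable to $\nu(B(y,\sqrt u))$, and every moment of $\xi$ is uniformly bounded. For a unit vector $e$, (1.2) also shows that both balls $B(y\pm2\sqrt u\,e,\sqrt u)$ have posterior mass bounded below. The values of $\xi\cdot e$ on these two balls differ by at least $2$. Hence $C^{-1}I\preceq\Gamma_u(y)\preceq CI$.

We have $\sqrt u\,\nabla\log p=\langle\xi\rangle$ and $2u\,\partial_u\log p=\langle|\xi|^2\rangle-d$. For any polynomial $Q(\xi)$,

$$\sqrt u\,\nabla_y\langle Q\rangle=\operatorname{Cov}(Q,\xi)-\langle\nabla Q\rangle,\qquad2u\,\partial_u\langle Q\rangle=\operatorname{Cov}(Q,|\xi|^2)-\langle\xi\cdot\nabla Q\rangle.$$

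Thus the operators $\sqrt u\,\nabla_y$ and $u\,\partial_u$ map $\log p$ and $\Gamma$ to bounded functions, and $\sqrt u\,\partial_um$ is bounded.

Now let $x\in L$. Since $|m_u(y)-y|\le C\sqrt u$, the gradient of $\phi_u(y)-x\cdot y$ points outwards on the sphere $|y-x|=2C\sqrt u$. The point $y=m_u^{-1}(x)$ therefore lies inside this sphere, where the preceding bounds apply. Its derivatives are $\nabla_xy=\Gamma^{-1}$ and $\partial_uy=-\Gamma^{-1}\partial_um=O(u^{-1/2})$. The chain rule gives (3.3).

If $\nu$ is asymptotically flat, its blow-ups are multiples of Lebesgue measure. By (1.2), the posterior law of $\xi$ then converges to $\mathcal N(0,I)$ together with its moments, locally uniformly in $y$. ∎

### 3.2. The final time interval

The measure $q_u$ need not dominate $\mu$ in convex order for any $u>0$. We therefore let $u$ depend on the position. For a smooth function $\omega:U\to[0,1]$, set

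$$S^\omega(x)=\int_0^{\omega(x)}\Xi_u(x)\,du.$$

Since $q_u$ has mass one, (3.3) gives $\|S^\omega\|_{L^1(B_j)}\le C_j\sup_{B_j}\omega$. Given a smooth function $s>0$ and $s_0=\delta\zeta_0$ with $\delta>0$, define, for $2\le t\le3$,

$$\omega_t=(3-t)s^2+s_0^2,\qquad\rho_t=\nu-\tfrac12\operatorname{div}^2S^{\omega_t}.$$

Equation (3.1) holds on $[2,3)$ with $\Sigma_t=s^2\,\Xi_{\omega_t}$. We put $\hat S=S^{\omega_3}$ and $\hat\nu=\rho_3$.

**Lemma 3.3.** *For small $s$ and $s_0$, the function $\rho$ is smooth and positive on $[2,3)\times U$. The coefficient $\Sigma/\rho$ is bounded and uniformly positive definite on $[2,3)\times L$ for each compact $L\subset U$, and has the extension properties of Proposition 3.1. Moreover $\rho_2,\hat\nu\in\mathcal P_1(U)$, and*

$$\nu(f)-\rho_2(f)=\frac12\int S^{\omega_2}:\nabla^2f\le\frac13\int c\,\Delta f,\qquad f\in\mathcal C.\tag{3.4}$$

*Proof.* Let $t<3$ and $\omega=\omega_t$. Differentiate $\int_\varepsilon^{\omega}\Xi_u\,du$ twice, use Lemma 3.2, and let $\varepsilon\to0$. We obtain

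$$\rho_t=\Big[q_u-\nabla\omega\cdot\operatorname{div}\Xi_u-\tfrac12\nabla^2\omega:\Xi_u-\tfrac12\nabla\omega\cdot(\partial_u\Xi_u)\nabla\omega\Big]_{u=\omega}.$$

By (3.3), on $B_j$,

$$\Big|\frac{\rho_t}{q_\omega}-1\Big|\le C_j\Big(\frac{|\nabla\omega|}{\sqrt\omega}+\frac{|\nabla\omega|^2}\omega+|\nabla^2\omega|\Big).$$

The Cauchy–Schwarz inequality gives $|\nabla\omega|^2\le4\omega\big((3-t)|\nabla s|^2+|\nabla s_0|^2\big)$. The right-hand side above is therefore at most $1/2$ for small $s$ and $s_0$. If $s_0=0$, it is also $O(\sqrt{3-t})$. Since

$$\Sigma_t/\rho_t=s^2\,a_\omega\,q_\omega/\rho_t,$$

the ellipticity bounds follow from (3.3). In the flat case with $s_0=0$, this coefficient tends to $s^2I$ locally uniformly as $t\to3$. On $\{\zeta_0\ne0\}$ we have $\omega_3>0$, so it is smooth up to $t=3$.

As $t\to3$, $\rho_t\to\hat\nu$ in distributions, so $\hat\nu\ge0$. Since $\hat S$ has compact support, $\hat\nu\in\mathcal P_1(U)$.

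For $f\in\mathcal C$, test the definition of $\rho_2$ against $\sum_{j\le n}\chi_jf$. We have $|\nabla^2(\chi_jf)|\le C_fC_j\mathbf 1_{B_j}$, and $\sum_jC_j\|S^{\omega_2}\|_{L^1(B_j)}<\infty$ for small $s$ and $s_0$. We may thus let $n\to\infty$. The choices $f=1$ and $f=(1+|x|^2)^{1/2}$ show that $\rho_2\in\mathcal P_1(U)$. A general $f$ then gives the equality in (3.4).

Finally, put $u_j=\sup_{B_j}\omega_2$. By (3.3), $\|\nabla(\chi_j\Xi_u)\|_{L^1}\le C_ju^{-1/2}$. Since $\Xi_u:\nabla^2f\ge0$, Lemma A.1 yields

$$\int S^{\omega_2}:\nabla^2f\le\sum_j\int_0^{u_j}\!\!\int\chi_j\Xi_u:\nabla^2f\,dx\,du\le\sum_jC_j\sqrt{u_j}\int_{2B_j}\Delta f.$$

It remains to require $C_j\sqrt{u_j}\le2^{-j-1}\inf_{2B_j}c$. ∎

### 3.3. The initial time interval

On $[0,1]$, let $dX_t=s(X_t)\,dW_t$ with $X_0\sim\mu$. For small $s>0$, we have $s\le1$ and $s^2\Delta V\le1$. The process therefore stays in $U$, is a martingale, and satisfies $\mathbb E\,V(X_t)\le\mu(V)+1\le\nu(V)+1$. By parabolic regularity and the strong maximum principle, its marginals have a smooth positive density $\rho$ on $(0,1]\times U$. The flux is $\Sigma_t=s^2\rho_tI$.

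**Lemma 3.4.** *For small $s$, we have $\rho_1(f)-\mu(f)\le\frac13\int c\,\Delta f$ for all $f\in\mathcal C$.*

*Proof.* Put $g=s^2\int_0^1\rho_t\,dt$. Itô's formula gives $\rho_1(f)-\mu(f)=\frac12\int g\,\Delta f$ and $\Delta g=2(\rho_1-\mu)$. Let $s_j=\sup_{2B_j}s$, which we take smaller than the radius of $B_j$. Then $\|g\|_{L^1(2B_j)}\le s_j^2$.

Use the identity $g=g*\eta_r+(\Delta g)*E_r$ with $r=s_j$. Together with (3.2), it gives $\|\nabla(\chi_jg)\|_{L^1}\le C_js_j$. By Lemma A.1,

$$\int g\,\Delta f\le\sum_jC_js_j\int_{2B_j}\Delta f.$$

We conclude as in Lemma 3.3. ∎

Fix $s$ and $s_0$ for which both lemmas hold. By (1.1), we then have $\rho_1\prec\rho_2$. By (3.4), $\rho_2(V)\le\nu(V)<\infty$.

### 3.4. A smooth positive flux

Strassen's theorem gives a flux between $\rho_1$ and $\rho_2$ which may be singular and degenerate. We now remove both defects without changing the marginals.

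**Lemma 3.5.** *There is a smooth positive definite field $S$ on $U$ with $\operatorname{div}^2S=\rho_2-\rho_1$ and $\int S:\nabla^2V<\infty$.*

*Proof.* We mollify twice. The first mollification leaves a smooth error that is small in $W^{1,1}$. The strict convex order absorbs this error, and the second mollification leaves only a uniformly small one.

Put $h=\rho_2-\rho_1$. Choose $\psi_j\in C_c^\infty(3B_j)$ with $\mathbf 1_{2B_j}\le\psi_j\le1$. Let $b=\sum_jc_j\psi_j$, where the numbers $c_j>0$ are so small that

$$\sum_jc_j\int(1+|x|)|\Delta\psi_j|<\infty\qquad\text{and}\qquad h(f)\ge2\int b\,\Delta f\quad\text{for }f\in\mathcal C.$$

Lemma A.2, applied to $h-2\Delta b$, gives a positive semidefinite measure $\Theta$ with $\operatorname{div}^2\Theta=h-2\Delta b$. Each $\sigma_j=\operatorname{div}^2(\chi_j\Theta)$ is a finite measure.

For $r_j$ smaller than the radius of $B_j$, put $g=\sum_j\sigma_j*E_{r_j}$. The sum is locally finite, and

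$$\Delta g=h-2\Delta b-\sum_j\sigma_j*\eta_{r_j}.\tag{3.5}$$

The right-hand side is smooth, so $g$ is smooth. By (3.2) and local finiteness, we can choose the $r_j$ so that the norms $\|\nabla(\chi_jg)\|_{L^1}$ lie below any prescribed positive numbers. By Lemma A.1, we can thus arrange that $|\int\chi_jg\,\Delta f|\le c_j\int_{2B_j}\Delta f$ for all $j$ and all $f\in\mathcal C$. The functions

$$h_j=\Delta(c_j\psi_j+\chi_jg)\in C_c^\infty(3B_j)$$

then satisfy

$$0\le h_j(f)\le2c_j\int\psi_j\Delta f,\qquad f\in\mathcal C.\tag{3.6}$$

By Lemma A.2 again, $h_j=\operatorname{div}^2\Theta_j$, where $\Theta_j\succeq0$ has compact support in $3B_j$. Set

$$S_j=\Theta_j*\eta_{r_j'}+(h_j*E_{r_j'})\,I.$$

Then $\operatorname{div}^2S_j=h_j$. Since $h_j$ is bounded, (3.2) shows that, for small $r_j'$, we have $S_j\in C_c^\infty(3B_j)$ and $S_j\succeq-2^{-j-1}bI$. The field

$$S=bI+\sum_j(\chi_j\Theta)*\eta_{r_j}+\sum_jS_j$$

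is smooth, and $S\succeq\frac12bI$. Since $\sum_jh_j=\Delta b+\Delta g$, equation (3.5) gives $\operatorname{div}^2S=h$.

Recall that $V$ is a sum of nonnegative elements of $\mathcal C$. Hence

$$2\int b\,\Delta V+\int\nabla^2V:d\Theta=h(V)<\infty.$$

By (3.6), $\sum_j\int S_j:\nabla^2V\le2\int b\,\Delta V$. When choosing $r_j$, we may also require that mollification changes $\int\chi_j\nabla^2V:d\Theta$ by at most $2^{-j}$. The negative parts of the functions $S_j:\nabla^2V$ sum to at most $b\,\Delta V$, so we can integrate term by term. This gives $\int S:\nabla^2V<\infty$. ∎

On $[1,2]$, we set $\rho_t=(2-t)\rho_1+(t-1)\rho_2$ and $\Sigma_t=2S$.

### 3.5. Identification of the marginal flow and conclusion

*Proof of Proposition 3.1.* We have constructed a positive solution of (3.1) on $(0,3)\times U$ with a positive definite flux. By (3.4) and Lemma 3.5,

$$K:=\rho_{1/2}(V)+\frac12\int_{1/2}^3\!\int\Sigma_t:\nabla^2V\,dx\,dt<\infty.\tag{3.7}$$

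We first smooth the junctions at $t=1$ and $t=2$. Put $Q_t=\int_{1/2}^t\Sigma_r\,dr$. Choose $\vartheta\in C_c^\infty((3/4,9/4);[0,1])$ equal to one near $[1,2]$, and define

$$\widetilde Q=Q+\vartheta\sum_j\chi_j\,(Q^{(j)}-Q),$$

where $Q^{(j)}$ is the mollification of $Q$ in time at a scale $\delta_j<1/4$. The field $\widetilde Q$ is smooth. As $\delta_j\to0$, $Q^{(j)}\to Q$ with two spatial derivatives, uniformly on $[3/4,9/4]\times B_j$. Moreover, $\partial_t\widetilde Q$ is an average of values $\Sigma_r(x)$ with $|r-t|<1/4$, plus $\vartheta'\sum_j\chi_j(Q^{(j)}-Q)$.

For small $\delta_j$, the density $\rho_{1/2}+\frac12\operatorname{div}^2\widetilde Q$ and the flux $\partial_t\widetilde Q$ are therefore positive and positive definite, respectively. We rename them $\rho$ and $\Sigma$. Neither (3.1), nor (3.7), nor the flow for $t\notin(3/4,9/4)$ has changed.

The coefficient $\beta=\Sigma/\rho$ equals $s^2I$ for $t\le3/4$. It is smooth on $[0,3)\times U$ and has the required bounds and extensions. Let $X$ solve the associated equation from $\mu$, up to a possible explosion time.

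Let $O$ be a smooth domain with compact closure in $U$, and let $\theta=\inf\{t\ge1/2:X_t\notin O\}$. Fix $t\in(1/2,3)$ and $0\le\varphi\in C_c^\infty(O)$. Let $v\ge0$ solve $\partial_rv+\frac12\beta:\nabla^2v=0$ on $[1/2,t]\times O$, with $v(t,\cdot)=\varphi$ and $v=0$ on $\partial O$. With $n$ the outer normal,

$$\frac d{dr}\int_Ov\rho=-\frac12\int_{\partial O}n\cdot\Sigma\nabla v\ge0,$$

because $\nabla v=-|\nabla v|\,n$ on $\partial O$. Hence

$$\mathbb E[\varphi(X_t);\,t<\theta]=\int_Ov(1/2,\cdot)\,\rho_{1/2}\le\rho_t(\varphi).\tag{3.8}$$

Itô's formula, (3.7) and (3.8) give $\mathbb E\,V(X_{t\wedge\theta})\le K$. Thus $\mathbb P(\theta<3)\le K/\inf_{U\setminus O}V$, which tends to zero as $O\uparrow U$. Almost every path therefore stays in a compact subset of $U$ on $[0,3)$.

Since $V$ is superlinear, the variables $X_{t\wedge\theta}$ form a uniformly integrable family as $t$ and $O$ vary. Hence $X$ is a uniformly integrable martingale, with a limit $X_3\in U$. Letting $O\uparrow U$ and then $t\uparrow3$ in (3.8) gives $\operatorname{Law}(X_3)\le\hat\nu$. Both are probability measures, so they coincide. ∎

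*Proof of Theorems 1.1 and 1.2.* In Theorem 1.1, (a)⇒(b) was proved in Section 2, and (b)⇒(c) is Lemma A.4. The implication (c)⇒(d) is Proposition 3.1 with $\zeta_0=0$, and (d)⇒(a) is immediate.

A model as in Theorem 1.2 is locally elliptic, so necessity follows from Theorem 1.1 and Proposition 2.3. Sufficiency follows from Lemma A.4 and the last assertion of Proposition 3.1. ∎

## 4. Calibration within a volatility band

### 4.1. Proof of Theorem 1.3

The implication (b)⇒(c) is immediate.

*Proof of (c)⇒(a).* Let $L_0\subset U$ be compact, and apply (c) to a compact neighbourhood $L$ of $L_0$. By Proposition 2.2, all models with band $\kappa$ started at $x_0$ have marginals at $\tau_p$ with common doubling constants $D,r_0$ on $L_0$. For $x\in L_0$ and small $r$, choose continuous payoffs with

$$\mathbf 1_{B(x,2r)}\le G_1\le\mathbf 1_{B(x,4r)},\qquad\mathbf 1_{B(x,r/2)}\le G_2\le\mathbf 1_{B(x,r)}.$$

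A model matching both shows that $\mu_p(G_2)>0$ and

$$\mu_p(B(x,2r))\le\mu_p(G_1)\le D^3\mu_p(G_2)\le D^3\mu_p(B(x,r)).\qquad∎$$

*Proof of (a)⇒(b).* We replace the coefficient of a locally elliptic model by $\mathsf A$ far from $L$. This perturbs the prices, and we restore them exactly by correcting the flux on a shell where the flow is smooth.

Enlarge $L$ to a box. Choose $\zeta\in C_c^\infty(U;[0,1])$ equal to one near $L$, and put $Z=\operatorname{supp}(\zeta(1-\zeta))$. Choose $\zeta_0\in C_c^\infty(U\setminus L)$ such that $O:=\{\zeta_0\ne0\}$ contains $Z$.

Apply Proposition 3.1 successively on the intervals $[\tau_{p-1},\tau_p]$ to the pairs $(\hat\mu_{p-1},\mu_p)$, starting from $\hat\mu_0=\mu_0$. This is legitimate because $\hat\mu_{p-1}(f)\le\mu_{p-1}(f)$ for $f\in\mathcal C$, and $\mu_{p-1}\prec\mu_p$ by Lemma A.4. We obtain a locally elliptic model $X$ with coefficient $\beta$ and marginals $\rho_t$, where $\rho_{\tau_p}=\hat\mu_p$.

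The coefficient is smooth on $[0,\tau_1)\times U$ and on each $[\tau_{p-1},\tau_p]\times O$. By parabolic regularity, $\rho$ is continuous on $(0,\tau_1)\times U$ and on $(0,T]\times O$. It is positive there, by the strong maximum principle and Lemma 2.1(i).

Let $U_n\uparrow U$ be relatively compact open sets. Choose $\theta_n\in C_c^\infty(U;[0,1])$ equal to one on $U_n$, and put

$$\beta^n=\theta_n\beta+(1-\theta_n)\mathsf A.$$

The diffusion with this coefficient has a band, and it agrees with $X$ until it leaves $U_n$. Let $\rho^n_t$ be its marginals and put $e^n=\rho-\rho^n$. Then $\sup_t\|e^n_t\|_{TV}\to0$. On $U_n$,

$$e^n_t=\tfrac12\operatorname{div}^2R^n_t,\qquad\text{where }R^n_t=\int_0^t\beta(r,\cdot)\,e^n_r\,dr.$$

Thus $e^n$ solves a fixed parabolic equation on $U_n$, with zero initial value. Apply the local regularity estimates successively on the time intervals. They show that $e^n$, and hence $R^n$, tends to zero with all spatial derivatives, uniformly on compact subsets of $[0,\tau_1)\times U$ and of $[0,T]\times O$.

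Fix $0<2t_0<\tau_1$ and a smooth function $\vartheta(t)$ equal to zero for $t\le t_0$ and to one for $t\ge2t_0$. For large $n$, set

$$\rho^*=\rho^n+\tfrac12\operatorname{div}^2(\vartheta\zeta R^n),\qquad\Sigma^*=\beta^n\rho^n+\partial_t(\vartheta\zeta R^n).$$

This pair solves (3.1). Consider the compact set

$$\mathcal Q=([t_0,2t_0]\times\operatorname{supp}\zeta)\cup([t_0,T]\times Z).$$

Outside $\mathcal Q$, the function $\vartheta\zeta$ is locally equal to zero or to one. There, $(\rho^*,\Sigma^*)$ equals either $(\rho^n,\beta^n\rho^n)$ or $(\rho,\beta^n\rho)$. On $\mathcal Q$, the pair converges uniformly to $(\rho,\beta\rho)$, and $\rho$ is bounded below by a positive constant.

For large $n$, we therefore have $\rho^*\ge0$ and $\Sigma^*=\beta^*\rho^*$, where $\beta^*$ satisfies a band condition and equals $\beta^n$ outside $\mathcal Q$. Each $\rho^*_t$ has mass one, since the correction is the double divergence of a compactly supported field. The curve is continuous in distributions, hence narrowly continuous. Apply the superposition principle, in logarithmic coordinates if $U=(0,\infty)^d$. It gives a model $X^*$ with coefficient $\beta^*$ and marginals $\rho_t^*$. The band ensures that $X^*$ is a true martingale.

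Let $G$ be smooth, with Hessian supported in a small neighbourhood of $L$ on which $\zeta=1$ and $\zeta_0=0$. On this neighbourhood,

$$\int_0^{\tau_p}\Sigma^*_t\,dt=\int_0^{\tau_p}\beta\rho^n_t\,dt+R^n_{\tau_p}=\int_0^{\tau_p}\beta\rho_t\,dt.$$

Itô's formula for both models gives $\mathbb E\,G(X^*_{\tau_p})=\hat\mu_p(G)$. The stochastic integrals are true martingales, because $G$ has linear growth and the finite-variation terms are bounded. Moreover $\hat\mu_p(G)=\mu_p(G)$, since $\hat S$ vanishes on the support of $\nabla^2G$.

A general payoff localized in $L$ is affine on each component of $U\setminus L$. It is thus a uniform limit of such smooth payoffs, by mollification. ∎

### 4.2. Consequences for the admissible price set

Take $U=(0,\infty)^d$. A process is a model with band $\kappa$ exactly when the drift and covariance of its log-price belong to

$$\mathcal K_\kappa=\{(\alpha,b):\ \kappa^{-1}I\preceq b\preceq\kappa I,\ \ \alpha_i=-b_{ii}/2\}.$$

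For a finite family of bounded payoffs, let $\pi$ be the vector of their prices under $\mu_1,\dots,\mu_P$. Let $\mathcal V(\pi)$ be the value of the calibration problem of [CCLR26] in log-price coordinates.

**Corollary 4.1 (Feasibility uniformly in the number of quotes).** *Assume the hypotheses of Theorem 1.3.*

(i) *Suppose that $\mu_1,\dots,\mu_P$ are locally doubling. For each compact $L\subset U$, there is $\kappa$ with the following property. If $F\le C$ on $[0,T]\times\mathbb R^d\times\mathcal K_\kappa$, then $\mathcal V(\pi)\le CT$ for every finite family of bounded payoffs localized in $L$.*

(ii) *Otherwise, there is a compact $L\subset U$ with the following property. For each $\kappa$, there are two continuous payoffs supported in $L$ for which $\mathcal V(\pi)=+\infty$ whenever the effective domain of $F$ is contained in $\mathcal K_\kappa$.*

*Proof.* For (i), the model of Theorem 1.3(b) is a competitor with cost at most $CT$. Assertion (ii) is the negation of Theorem 1.3(c). ∎

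## Appendix A. Convex analysis

**Lemma A.1.** *For every ball $B$, there is $C_B$ such that, for all $f\in\mathcal C$ and all matrix fields $H\in W^{1,1}$ with compact support in $B$,*

$$\Big|\int H:\nabla^2f\Big|\le C_B\,\|\nabla H\|_{L^1}\int_{2B}\Delta f.$$

*Proof.* Subtract an affine function so that $f$ and $\nabla f$ have mean zero on $2B$. Convexity gives $\|\nabla^2f\|\le\Delta f$. Two applications of Poincaré's inequality then yield $\|f\|_{L^1(2B)}\le C\int_{2B}\Delta f$. A convex function also satisfies $\sup_B|\nabla f|\le C\|f\|_{L^1(2B)}$ [EG15, Section 6.3]. One integration by parts concludes the proof. ∎

The next lemma represents a flux by superposing segments, a device also used in [BB24].

**Lemma A.2.** *Let $h$ be a finite signed measure with finite first moment, carried by an open or compact convex set $O$. Suppose that $h(f)\ge0$ for all $f\in\mathcal C$. There is a positive semidefinite matrix-valued Radon measure $\Theta$, carried by $O$, such that*

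$$h(f)=\int\nabla^2f:d\Theta,\qquad f\in\mathcal C\cup C_c^\infty(\mathbb R^d).$$

*Moreover, $\operatorname{div}^2(\chi\Theta)$ is a finite measure for each $\chi\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Let $\Pi$ be a martingale coupling of $h^-$ and $h^+$. Put $x_\theta=x+\theta(y-x)$ and

$$\Theta=\int\!\!\int_0^1(1-\theta)\,(y-x)(y-x)^\top\,\delta_{x_\theta}\,d\theta\,\Pi(dx,dy).$$

The set of $\theta$ for which $x_\theta$ lies in a given ball of radius $R$ has length at most $2R/|y-x|$. Hence $\Theta$ is locally finite. The identity follows from Taylor's formula and the martingale property.

For the last assertion, let $f\in C_c^\infty$, $k(\theta)=(1-\theta)\chi(x_\theta)$ and $\varphi(\theta)=f(x_\theta)$. Then

$$\int_0^1k\varphi''=-\chi(x)\nabla f(x)\cdot(y-x)-[k'\varphi]_0^1+\int_0^1k''\varphi.$$

The first term has zero integral under $\Pi$. By the same length bound, the other two are at most $C_\chi(1+|y-x|)\|f\|_\infty$ in absolute value. Thus $|\int\chi\nabla^2f:d\Theta|\le C\|f\|_\infty$. ∎

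**Lemma A.3.** *For $\nu\in\mathcal P_1(U)$, there are $0\le V_n\in\mathcal C$ such that the sum $V=\sum_nV_n$ is locally finite in $U$ and $\nu(V)<\infty$. The sublevel sets of $V$ in $U$ are compact, and $V(x)/|x|\to\infty$ as $|x|\to\infty$ in $U$.*

*Proof.* We may assume that $0\in U$. The gauge $g$ of $U$ is convex and Lipschitz, and $U=\{g<1\}$. Choose $t_n\uparrow1$ and $R_n\uparrow\infty$ with $\nu(g>t_n)\le2^{-n}$ and $\int(|x|-R_n)^+d\nu\le2^{-n}$. Set

$$W_n=\frac{(g-t_n)^+}{1-t_n}+(|x|-R_n)^+.$$

Let $V_n=W_n*\eta_{r_n}$, where $r_n\to0$ is chosen so that $W_n\le V_n\le W_n+2^{-n}$. Then $\nu(V_n)\le3\cdot2^{-n}$, and $V_n$ vanishes on any given compact subset of $U$ for large $n$. The first terms of the $W_n$ force $V\to\infty$ as $g\to1$. The second terms make $V$ superlinear. ∎

**Lemma A.4.** *If $(\mu,\nu)$ is irreducible, then $\mu\prec\nu$.*

*Proof.* Use the balls $B_j$ and the functions $\chi_j$ of Section 3, and fix $j$. Choose balls $O_1,\dots,O_m\subset U$ such that $B_j\subset\operatorname{conv}(y_1,\dots,y_m)$ whenever $y_i\in O_i$ for all $i$.

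Starting from $A_0=U$, irreducibility gives successive martingale couplings $\Pi^i$ for which the sets $A_i=\{x\in A_{i-1}:\Pi^i_x(O_i)>0\}$ have positive $\mu$-measure. Let $\Pi$ be the average of these couplings, and put $w(x)=\min_i\Pi_x(O_i)$. Then $\mu(w)>0$.

For $f\in\mathcal C$, the function $f_x=f-f(x)-\nabla f(x)\cdot(\,\cdot-x)$ is convex and nonnegative. Hence $\sup_{B_j}f_x\le\max_i\inf_{O_i}f_x$, and

$$w(x)\int\chi_j\Delta f=w(x)\int f_x\,\Delta\chi_j\le\|\Delta\chi_j\|_{L^1}\,\Pi_x(f_x).$$

Integrating against $\mu$ gives $c_j\int\chi_j\Delta f\le\nu(f)-\mu(f)$, with $c_j>0$ independent of $f$. Thus (1.1) holds with $c=\sum_j2^{-j}c_j\chi_j$. ∎
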